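# Approximation Schemes for the Optimal Matrix Mechanism in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix mechanism gives unbiased, differentially private answers to linear queries. The best one solves a semidefinite program whose size is exponential in the number of attributes. Scalable methods attain this optimum for marginals and circular product queries. QuerySmasher handles every workload that is answerable from marginals and dominates its predecessors, but its distance from the optimum was left open.

In this paper, we present QueryBalancer, a polynomial-time approximation scheme for the optimum over **all** Gaussian matrix mechanisms. It achieves ratio $1+\varepsilon$, for arbitrary query types, in three settings: workloads that treat attributes symmetrically, dense workloads, and workloads whose interaction graph excludes a minor. The first allows unbounded attribute domains. The other two assume bounded domains, and we prove that this assumption cannot be dropped unless P = NP, even on a star.

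We also determine the optimal error, including its leading constant, when one query template is applied to all $k$-way marginals. For pairwise comparisons, the error of QuerySmasher approaches three times the optimum.

## 1 Introduction

Statistical agencies publish many tables about records with many attributes, although each table involves only a few of them. Matrix mechanisms [20] protect such releases by adding Gaussian noise to *strategy queries* and reconstructing the requested answers linearly. The answers are unbiased, and their variances are known in advance. On large datasets, the best matrix mechanism is optimal among all private algorithms, up to factors that depend only on the privacy parameters [12].

The obstacle is computational. The program that defines the best mechanism [31] has one privacy constraint for every possible record. ResidualPlanner (RP) [28] and Weighted Fourier Factorizations (WFF) [18] avoid this program for special query types, whose optimum has an explicit form. He et al. [14] introduced QuerySmasher (QS) for general query types. It decomposes queries into orthogonal pieces and optimizes each group of pieces separately. They proved that QS is at least as accurate as RP, WFF and ResidualPlanner+ (RP+) [29].

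This leaves the question that motivates that line of work: *for general query types, when can a scalable algorithm reach the true optimum?* Constants matter here, since competing methods often differ by a few percent. We therefore ask for ratio $1+\varepsilon$.

Suppose there are $d$ attributes, each with at most $n$ values, and each query reads at most $k$ attributes. Our contributions are the following.

- We propose QueryBalancer (QB). At level $r\ge k$, it takes time $(dn)^{O(r)}$ times a polynomial in the workload size. Its lowest level already dominates QS.
- We prove that a level independent of $d$ gives ratio $1+\varepsilon$ for:
  - **symmetric** workloads, with $r=O(k^4/\varepsilon)$ for every $n$;
  - **dense** workloads with bounded $n$, where different marginals may carry unrelated queries;
  - **sparse** workloads with bounded $n$ and arbitrary queries and weights, including trees, bounded treewidth and planar graphs.
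- We give a formula for the asymptotic optimum of a repeated template, and a mechanism that attains it.
- We prove complementary hardness results. In particular, the exponent $1/\varepsilon$ in the symmetric case is optimal under Gap-ETH.

The symmetric case contains the prefix, range, affine, absolute-difference and mixed workloads in the synthetic experiments of [14]. To our knowledge, these are the first approximation schemes for this problem that place no restriction on the query type.

Sections 2 and 3 give notation and background, and Section 4 discusses related work. Section 5 is an overview, Section 6 presents the algorithm, and Section 7 states its accuracy. Section 8 contains the limit formula and the hardness results, and Section 9 concludes. Longer proofs are in the appendix.

## 2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm (the sum of singular values).

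**Data.** Attribute $i\in[d]$ has domain $X_i$ with $|X_i|\le n$, where $n\geq 2$. A record is an element $x$ of $X=\prod_i X_i$. Its restriction to $S\subseteq[d]$ is $x_S$.

**Marginals.** A *cell* of the marginal on $S$ is an indicator $\mathbf 1[x_S=a]$. Let $\mathcal P_r$ be the span of all cells with $|S|\le r$. For $r\ge d$, it contains every function on $X$.

**Linear Queries.** A query is a function $f:X\to\mathbb R$, and its answer is the sum of $f$ over the records. It is given as a table on its *scope*, the set of attributes that it reads. A workload is *$k$-local* if all scopes have size at most $k$.

We multiply each query by the square root of its weight and stack the results into $w:X\to\mathbb R^m$. The block of queries with scope $S$ is $F_S$. Blocks are padded with zeros when they are added.

**Residuals.** For a product distribution $\pi$, let $E_i^\pi$ average a function over attribute $i$, and put
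$$Q_S^\pi=\prod_{i\in S}(I-E_i^\pi)\prod_{i\notin S}E_i^\pi .$$
These operators sum to the identity and are mutually orthogonal projections in $L^2(\pi)$ [15]. The subqueries of QS are the functions $Q^{\rm unif}_Sf$.

If $F$ depends only on $x_S$, we call $Q_S^\pi F$ its *top residual*. The difference $F-Q_S^\pi F$ is a signed sum of fewer than $2^{|S|}$ averages of $F$, each of which ignores some attribute of $S$.

**Table 1: Table of Notation**

| Symbol | Meaning |
|---|---|
| $d,\ n,\ k$ | Number of attributes, largest domain size, largest scope |
| $w,\ F_S$ | Weighted workload, and its block with scope $S$ |
| $\phi,\ L$ | Strategy and reconstruction matrix |
| $\gamma(w)^2$ | Optimal error over all matrix mechanisms |
| $\gamma_r(w)^2$ | Error of QB at level $r$ |
| $p,\ \mu$ | A distribution and a pseudo-distribution on records |

## 3 Background

**Differential Privacy.** Neighboring datasets differ in the presence of one record. Let $\phi$ be a vector-valued function on $X$ with *privacy cost* $\beta=\max_x|\phi(x)|^2$. Releasing $\sum_{x\in\mathcal D}\phi(x)+N(0,I)$ satisfies $\sqrt\beta$-Gaussian DP [8]. Variances scale as $1/\beta$, so we fix the budget at $1$.

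**Matrix Mechanisms.** A matrix mechanism for $w$ is a pair $(\phi,L)$ with $w=L\phi$ and $|\phi(x)|\le1$ for all $x$. It multiplies the release above by $L$. Correlated noise reduces to this form by whitening.

The weighted sum squared error is $\|L\|_F^2$. We write $\gamma(w)$ for the minimum of $\|L\|_F$. The strategies in this minimum are arbitrary functions on $X$.

**Nuclear Norms.** We use the standard inequalities
$$\|T\|_*\le\sqrt{\operatorname{rank}T}\,\|T\|_F,\qquad \|TT'\|_*\le\|T\|_F\|T'\|_F. \tag{1}$$
If the $P_\alpha$ are mutually orthogonal projections, and so are the $Q_\alpha$, then
$$\|T\|_*\ge\sum_\alpha\|Q_\alpha TP_\alpha\|_*. \tag{2}$$

## 4 Related Work

HDMM [22] optimizes over restricted families of strategies. RP [28] is exactly optimal for marginals. WFF [18] is exactly optimal for circular product queries, and asymptotically optimal for prefix queries as the numerical domains grow. RP+ [29] and QS [14] accept more general workloads, without a comparison to the optimum on them.

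The nuclear-norm lower bound on the error is due to Li and Miklau [21], and exact duality for Gaussian mechanisms is developed by Nikolov and Tang [23]. Theorem 2 is its sum-of-squares version, in the sense of Lasserre [17] and Parrilo [24]. Symmetrizing a mechanism is an idea used in [28].

Our three settings have counterparts in optimization, from which we borrow tools.

- De Klerk, Laurent and Parrilo [16] gave an approximation scheme for polynomial optimization over the simplex; see also the de Finetti approach of [19]. Lemma 9 is a bound of this kind, with polynomial rather than exponential dependence on the degree.
- The conditioning step for dense workloads comes from [3, 25, 30].
- The deletion step for sparse workloads is Baker's technique [2], in the fractional form of [9, 10]. Romero, Wrochna and Živný [26] showed that one hierarchy handles both sparse and dense constraint satisfaction problems.

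The objectives in those works are sums of local terms. Ours is the nuclear norm of a matrix that couples all pairs of queries. The difference affects the complexity: constraint satisfaction on a star is trivial, whereas our problem on a star has no approximation scheme for unbounded domains (Theorem 8).

## 5 Overview of QueryBalancer

QS can lose accuracy in two ways. It adds up the worst-case privacy costs of its pieces, even when no single record attains them all. It also centers every query at the uniform distribution, although the best center may depend on the rest of the record.

QB lets strategy queries mix cells of different marginals. It requires that *every record have exactly the same privacy cost*. Exponentially many inequalities then become one polynomial identity.

The analysis has three steps.

1. By duality, the optimum is the largest nuclear norm of the workload over distributions on records. The error of QB is the same maximum over pseudo-distributions.
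2. For symmetric workloads, the privacy cost of an optimal mechanism has a certificate that reads few attributes at a time.
3. For dense and sparse workloads, we round a pseudo-distribution to a distribution. We center the queries under the rounded distribution and show that the interactions between the pieces have low rank. By (1), such interactions barely change the nuclear norm.

The algorithm never has to find these decompositions.

## 6 The QueryBalancer Algorithm

### 6.1 The Overall Algorithm

**Definition 1.** A strategy $\phi$ is *balanced of level $r$* if its coordinates lie in $\mathcal P_r$ and $|\phi(x)|^2=1$ for all $x$. Let $\gamma_r(w)$ be the infimum of $\|L\|_F$ over mechanisms with such a strategy.

Clearly $\gamma\le\gamma_{r+1}\le\gamma_r$. Also $\gamma_d=\gamma$, because we can append the coordinate $\sqrt{1-|\phi|^2}$ to any strategy.

Designate one value of each attribute. The cells on at most $r$ attributes that use no designated value form a basis of $\mathcal P_r$. Stack them into a vector $\mathbf b(x)$.

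> **Algorithm 1: QueryBalancer**
>
> **Input:** dataset $\mathcal D$, $k$-local workload $w$, level $r\ge k$.
>
> 1. Write $w=W\mathbf b$.
> 2. Minimize $\operatorname{tr}\Sigma$ subject to $\begin{pmatrix}\Sigma&W\\W^\top&V\end{pmatrix}\succeq0$ and the identity $\mathbf b^\top V\mathbf b\equiv1$.
> 3. Factor $V=B^\top B$. Set $\phi=B\mathbf b$ and $L=WB^\dagger$.
> 4. Return $L\big(\sum_{x\in\mathcal D}\phi(x)+N(0,I)\big)$.

As usual, we ignore rounding in square roots and in Gaussian sampling.

**Theorem 1.** *QB is unbiased, has privacy cost $1$, and has error $\gamma_r(w)^2$. This is at most the error of QS. The mechanism can be designed to relative accuracy $\eta$ in time polynomial in $(dn)^r$, the workload size and $\log(1/\eta)$.*

*Proof.* The matrix constraint says that $V\succeq0$, that the rows of $W$ lie in the row space of $V$, and that $WV^\dagger W^\top\preceq\Sigma$. Hence $L\phi=w$ and $\|L\|_F^2\le\operatorname{tr}\Sigma$. The identity says that $\phi$ is balanced. Conversely, a balanced mechanism $(B\mathbf b,L)$ gives the feasible point $V=B^\top B$, $\Sigma=LL^\top$.

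The product of two basis cells is zero or a basis cell of $\mathcal P_{2r}$. So the identity consists of $(dn)^{O(r)}$ linear equations. Averaging it over $X$ bounds $V$. Stacking all cells of all $\min(r,d)$-way marginals and rescaling gives a feasible $V\succ0$. The ellipsoid method therefore applies.

The strategy of QS stacks functions $\phi_S(x_S)$ with $|S|\le k$, whose privacy costs $\beta_S$ sum to $1$. Appending the coordinates $\sqrt{\beta_S-|\phi_S|^2}$ makes it balanced of level $k$. ∎

### 6.2 The Dual View

**Definition 2.** A *pseudo-distribution $\mu$ of level $r$* is a linear functional $\mathbb E_\mu$ on $\mathcal P_{2r}$ with $\mathbb E_\mu1=1$ and $\mathbb E_\mu g^2\ge0$ for all $g\in\mathcal P_r$. For $w$ with coordinates in $\mathcal P_r$, put
$$\|w\|_\mu=\operatorname{tr}\big(\mathbb E_\mu ww^\top\big)^{1/2}.$$

Cells are squares, so $\mu$ induces consistent distributions $\mu_S$ on all sets of at most $r$ attributes. At level $d$, it is a true distribution.

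The form $\mathbb E_\mu gg'$ makes $\mathcal P_r$, modulo null functions, a Hilbert space. Let $T_w$ be the operator $\xi\mapsto\langle\xi,w\rangle$ from $\mathbb R^m$ to this space. Then $\|w\|_\mu=\|T_w\|_*$ and $\mathbb E_\mu|w|^2=\|T_w\|_F^2$. In particular, $\|\cdot\|_\mu$ satisfies the triangle inequality. It is also concave in $\mu$.

**Theorem 2.** *We have $\gamma_r(w)=\max_\mu\|w\|_\mu$, over pseudo-distributions of level $r$. In particular, $\gamma(w)=\max_p\|w\|_p$ over distributions, and $\gamma$ is a norm.*

The proof is in Appendix A. We will often use the following consequence. Draw a product distribution $\pi$ from a finite mixture, and then draw $x\sim\pi$. Let $p$ be the law of $x$. Apply (2) in the $L^2$ space of pairs $(\pi,x)$, using the coordinate projections onto the blocks and the projections $Q_S^\pi$. This gives
$$\gamma(w)\ \ge\ \|w\|_p\ \ge\ \sum_S\operatorname{tr}\Big(\mathbb E\,(Q_S^\pi F_S)(Q_S^\pi F_S)^\top\Big)^{1/2}. \tag{3}$$

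## 7 Accuracy of QueryBalancer

Throughout this section, $0<\varepsilon\le1$ and $w$ is $k$-local. Full proofs are in Appendix B.

### 7.1 Symmetric Workloads

**Definition 3.** A workload is *$t$-symmetric* if the attributes can be divided into $t$ types, each with a common domain, so that the following holds. For every type-preserving permutation $\sigma$ of the attributes, there is an orthogonal matrix $R_\sigma$ with $w(\sigma x)=R_\sigma w(x)$ for all $x$.

**Example 1.** On $[n]^d$, take all 1-way range queries, all 2-way queries $\mathbf 1[x_i+x_j\le c]$, and all 3-way prefix queries. This mixed workload from [14] is $1$-symmetric. No symmetry among the *values* of an attribute is needed.

**Theorem 3.** *Let $w$ be $t$-symmetric, and let $r=t\lceil192\,tk^4/\varepsilon\rceil$. Then $\gamma_r(w)^2\le(1+\varepsilon)\gamma(w)^2$, for all $d$ and $n$. Given the types, a mechanism with this guarantee is found by a semidefinite program of size polynomial in $m$, $(dn)^k$ and $n^r$.*

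*Proof sketch.* Some optimal mechanism has a privacy cost that is a symmetric function in $\mathcal P_{2k}$. We write it as an average of functions of $r$ attributes, each bounded by $1+\varepsilon$. The bound comes from extrapolating a Pólya urn to negative reinforcement. ∎

### 7.2 Dense Workloads

Define
$$U_j=\Big(\tbinom dj\sum_{|S|=j}\gamma(F_S)^2\Big)^{1/2},\qquad U=\sum_{j=0}^kU_j .$$
Then $U^2$ is the error of a simple baseline. It answers each block separately and gives equal budgets to all marginals of the same order. Let $\tau_S$ be the root mean square of $|Q_S^{\rm unif}F_S|$ under the uniform distribution.

**Definition 4.** A workload is *$\delta$-dense* if $\sum_S\tau_S\ge\delta U$.

**Example 2.** Fix $k$ and $n$. Choose any set of distinct counting queries on each $k$-way marginal, with weights between $1$ and $5$. Suppose a constant fraction of the marginals have a query with nonzero top residual. Then the workload is $\delta$-dense for some $\delta$ independent of $d$.

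**Theorem 4.** *For all $k,n,\varepsilon$ there is an $r$ such that every $k$-local workload satisfies*
$$\gamma_r(w)\le\gamma(w)+\varepsilon U.$$
*When $d$ is large in terms of $k,n,\varepsilon$, the level $r=O(4^kk^3\varepsilon^{-2}\log n)$ suffices. On $\delta$-dense workloads, a level depending only on $k,n,\delta,\varepsilon$ gives $\gamma_r(w)^2\le(1+\varepsilon)\gamma(w)^2$.*

*Proof sketch.* After conditioning on a few attributes, most marginals of a pseudo-distribution are nearly products. Inequality (3) accounts for the top residuals. What remains of the $j$-way queries has rank $O(d^{j-1})$, so it is negligible. ∎

### 7.3 Sparse Workloads

The *interaction graph* joins two attributes when some scope contains both.

**Definition 5** ([9]). A graph class is *fractionally treewidth-fragile* if for every $\eta>0$ there is an $h$ with the following property. Every graph $G$ in the class has a random vertex set $Y$ such that each vertex lies in $Y$ with probability at most $\eta$, and $G-Y$ always has treewidth at most $h$.

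Every class that excludes a fixed minor has this property [6]. This includes planar graphs and graphs of bounded treewidth.

**Theorem 5.** *Fix a fractionally treewidth-fragile class. For all $k,n,\varepsilon$ there is an $r$ such that $\gamma_r(w)^2\le(1+\varepsilon)\gamma(w)^2$ whenever the interaction graph lies in the class. If the class excludes a minor and has bounded degree, then $r$ can be chosen independently of $n$.*

*Proof sketch.* Deleting a few queries leaves a shallow tree of attributes. We merge each node with its heaviest children and sample the other subtrees conditionally independently. These light subtrees interact with the rest of the workload through matrices of bounded rank. ∎

The guarantees for symmetric and sparse workloads hold for all queries at once.

**Corollary 6.** *In the setting of Theorem 5, let any matrix mechanism answer the queries $f$ with variances $v_f$. Then a balanced mechanism, of a level as in that theorem, has variance at most $(1+\varepsilon)v_f$ on every $f$. The same holds in the setting of Theorem 3 if the set of queries and the $v_f$ are invariant under type-preserving permutations.*

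For example, the maximum variance also has an approximation scheme in these settings. One replaces $\operatorname{tr}\Sigma$ by $\max_f\Sigma_{ff}$ in Algorithm 1.

## 8 The Value and the Complexity of the Optimum

Full proofs for this section are in Appendix C.

### 8.1 The Optimal Error of a Repeated Template

A *template* is a vector of queries $F$ on $[n]^k$ such that reordering the arguments permutes the queries, up to sign. Let $w_d$ consist of $F(x_S)$ for all $k$-subsets $S\subseteq[d]$, each listed in increasing order.

For a distribution $\pi$ on $[n]$, let $F^\pi$ be the top residual of $F$ under $\pi^k$, and let $C_\pi=\mathbb E_{\pi^k}F^\pi(F^\pi)^\top$. Define
$$\kappa(F)=\max\big\{\operatorname{tr}C^{1/2}:\ C\text{ is in the convex hull of the }C_\pi\big\}.$$

**Theorem 7.** *For every template and every $d\ge k$,*
$$\binom dk\kappa(F)\ \le\ \gamma(w_d)\ \le\ \frac{d^k}{k!}\,\kappa(F)+\frac{k2^k}{\sqrt{d-k+1}}\binom dk\gamma(F).$$
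*In particular, $\gamma(w_d)/\binom dk\to\kappa(F)$ as $d\to\infty$.*

*Proof sketch.* The lower bound is (3). For the upper bound, each record centers the template at the empirical distribution of *its own $d$ attribute values*. The corrections lie in a fixed subspace of small dimension and are released separately. ∎

**Example 3.** Suppose each person rates $d$ items on an $n$-point scale, with $n\ge3$. For each pair of items, we ask how many people prefer the first minus how many prefer the second. The template is $F(a,b)=\operatorname{sgn}(a-b)$.

By antisymmetry, $F(a,b)=F^\pi(a,b)+g(a)-g(b)$ for some $g$. So $F(a,b)+F(b,c)+F(c,a)$ is a sum of three orthogonal copies of $F^\pi$. This sum is $\pm1$ when $a,b,c$ are distinct, and $0$ otherwise. Hence $3C_\pi$ is the probability that three draws from $\pi$ are distinct. That probability is largest for uniform $\pi$, so
$$\kappa(F)^2=\frac{(n-1)(n-2)}{3n^2}.$$

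The root error of QS is the sum of the optimal root errors of its subworkloads [14]. Each pair contributes the single subquery $\operatorname{sgn}(a-b)-2(a-b)/n$. Its root error is its largest absolute value, $1-2/n$. The 1-way subworkloads contribute $O(d^{3/2})$ in total. Therefore
$$\lim_{d\to\infty}\frac{\text{error of QS}}{\text{optimal error}}=\frac{3(n-2)}{n-1}.$$
This equals $2.25$ on a five-point scale and tends to $3$ as $n$ grows.

### 8.2 Limits on Scalability

An algorithm that designs a mechanism and reports its error gives an estimate of $\gamma(w)^2$. The following results concern this estimation problem.

**Theorem 8.** *Let $k=2$.*

1. *On $1$-symmetric workloads of size $N$, ratio $1+\varepsilon$ cannot be achieved in time $\operatorname{poly}(N,1/\varepsilon)$ unless P = NP. Under Gap-ETH, it cannot be achieved in time $g(\varepsilon)N^{o(1/\varepsilon)}$ for any function $g$.*
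2. *If $n$ is unbounded, some constant ratio above $1$ is NP-hard to achieve on stars. The same holds on $\frac1{22}$-dense workloads.*
3. *If $n=6$ and the workload is unrestricted, some constant ratio above $1$ is NP-hard to achieve.*

Together with Theorem 5, this gives a dichotomy for unbounded domains. Consider a class of interaction graphs that is closed under subgraphs and excludes a minor. Assuming P ≠ NP, it admits an approximation scheme if and only if its degrees are bounded.

## 9 Conclusions and Future Work

One semidefinite hierarchy approximates the optimal matrix mechanism arbitrarily well on symmetric, dense and sparse workloads, whatever the query type. These results are theoretical. The levels that we prove sufficient are too large for practice, and we have run no experiments. The natural candidates for implementation are level $k$, which already dominates QS, and the explicit mechanism of Theorem 7. It remains open whether the dense and sparse cases admit schemes in which the exponent of $d$ does not depend on $\varepsilon$.

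## A Proofs from Section 6

**Proof of Theorem 2.** Let $(\phi,L)$ be balanced of level $r$, and put $C=\mathbb E_\mu\phi\phi^\top$. Then $C\succeq0$ and $\operatorname{tr}C=1$. By (1), $\|w\|_\mu=\|LC^{1/2}\|_*\le\|L\|_F$.

For the converse, assume $w\ne0$. The sums of squares of elements of $\mathcal P_r$ form a closed cone. Indeed, they are the image of the semidefinite cone under $V\mapsto\mathbf b^\top V\mathbf b$, and no nonzero $V\succeq0$ maps to zero.

Let $\Lambda$ be a linear functional that is nonnegative on this cone. For a cell $g\in\mathcal P_r$, both $g$ and $1-g$ are squares, so $0\le\Lambda(g)\le\Lambda(1)$. By Cauchy–Schwarz, $|\Lambda(gg')|\le\Lambda(1)$ for any two such cells. Hence the pseudo-distributions form a compact convex set, and $\Lambda$ is a nonnegative multiple of one of them. By separation, a function in $\mathcal P_{2r}$ is a sum of squares whenever every pseudo-distribution gives it a nonnegative value.

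Let $\Gamma=\max_\mu\|w\|_\mu$. For $C\succeq0$,
$$\inf_{\Sigma\succ0}\big[\operatorname{tr}\Sigma+\operatorname{tr}(\Sigma^{-1}C)\big]=2\operatorname{tr}C^{1/2}. \tag{4}$$
The bracket is convex in $\Sigma$ and affine in $C$. By the minimax theorem [27], for each $\eta>0$ there is a $\Sigma\succ0$ with
$$\operatorname{tr}\Sigma+c\le2(\Gamma+\eta),\qquad\text{where } c=\max_\mu\mathbb E_\mu\, w^\top\Sigma^{-1}w>0 .$$
Therefore $c-w^\top\Sigma^{-1}w=\sum_jg_j^2$ for some $g_j\in\mathcal P_r$. The strategy $(\Sigma^{-1/2}w,g_1,g_2,\dots)/\sqrt c$ is balanced. With $L=(\sqrt c\,\Sigma^{1/2},0)$, its error is $c\operatorname{tr}\Sigma\le(\Gamma+\eta)^2$. ∎

## B Proofs from Section 7

### B.1 Symmetric Workloads

Comparing sampling with and without replacement is the basis of finite de Finetti theorems [7]. The next lemma makes this comparison through a Pólya urn [11].

**Lemma 9.** *Let $K\ge2$ and $4K^4\le s\le D$. Let $\mathcal S$ be the space of symmetric functions on $\Omega^D$ that are sums of functions of at most $K$ coordinates. There is a linear map $\mathcal T$ from $\mathcal S$ to functions on $\Omega^s$ such that*
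$$c(x)=\mathbb E_\iota\,(\mathcal Tc)(x_{\iota(1)},\dots,x_{\iota(s)}),\qquad \|\mathcal Tc\|_\infty\le\Big(1+\frac{6K^4}s\Big)\|c\|_\infty ,$$
*where $\iota:[s]\to[D]$ is a uniformly random injection.*

*Proof.* Fix $y\in\Omega^s$ and $\theta\ge0$. An urn holds $s$ balls of mass $1$. Each draw picks a ball in proportion to its mass and adds $\theta$ to that mass. The sequence $j=(j_1,\dots,j_\ell)$ has probability
$$P_\theta(j)=\prod_{u=1}^{\ell}\frac{1+\theta\cdot\#\{v<u:j_v=j_u\}}{s+(u-1)\theta}.$$
This does not depend on the order of the sequence.

Make $D$ draws, and put $g(\theta)=\mathbb E\,c(y_{j_1},\dots,y_{j_D})$. Then $|g(\theta)|\le\|c\|_\infty$ for all $\theta\ge0$. Write $c=\sum_{|S|\le K}c_S(x_S)$. By exchangeability,
$$g(\theta)=\sum_S\sum_{j\in[s]^S}P_\theta(j)\,c_S(y_j).$$
Let $\Delta(\theta)=\prod_{u=1}^{K-1}(1+u\theta/s)$. Then $q=g\Delta$ is a polynomial of degree less than $K$. Define $(\mathcal Tc)(y)=q(-1)/\Delta(-1)$. This value depends only on $c$ and $y$, and it is linear in $c$.

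*The identity.* At $\theta=-1$, the formula $P_\theta$ is the uniform distribution on injections $S\to[s]$. Composing with $\iota$ gives a uniform injection $S\to[D]$. So the right side of the claimed identity is the average of $c$ over all reorderings of $x$, which is $c(x)$.

*The bound.* Assume $\|c\|_\infty=1$, and put $\alpha=2K^4/s\le1/2$. On $[0,s/K^2]$ we have $|q|\le\Delta\le\sqrt e$. On an interval of length $\Theta$, Markov's inequality [4] gives $\|q'\|_\infty\le(2K^2/\Theta)\|q\|_\infty$ for polynomials of degree at most $K$. Iterating it gives $|q^{(i)}(0)|\le\sqrt e\,\alpha^i$. Since $|q(0)|\le1$, Taylor's formula yields
$$|q(-1)|\le1+\sqrt e\,(e^\alpha-1)\le1+2.2\,\alpha .$$
Also $\Delta(-1)\ge1-K^2/(2s)\ge1-\alpha/16$. The quotient is at most $1+3\alpha$. ∎

**Proof of Theorem 3.** Let $(\phi,L)$ be optimal. Replace $\phi$ by $L^\dagger L\phi=L^\dagger w$. This does not increase $|\phi|$, and it puts the coordinates of $\phi$ in $\mathcal P_k$.

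Next we symmetrize over the group $G$ of type-preserving permutations. Stack the strategies $\phi(\sigma x)/\sqrt{|G|}$, and reconstruct with the blocks $R_\sigma^\top L/\sqrt{|G|}$. The result is a mechanism for $w$ with the same error. Its cost $c=|\phi|^2$ lies in $\mathcal P_{2k}$, is $G$-invariant, and is at most $1$.

Let $K=2k$ and $s=\lceil192\,tk^4/\varepsilon\rceil$. For each type with more than $s$ attributes, in turn, apply Lemma 9 to that type with all other variables fixed. Each value $(\mathcal Tc)(y)$ is a fixed linear combination of values of $c$. So the symmetry and the degree bound in the remaining types are preserved.

We obtain a function $c'$ of at most $ts=r$ variables such that $c$ is an average of $c'$ over selections of attributes, and
$$\|c'\|_\infty\le(1+96k^4/s)^t\le e^{\varepsilon/2}\le1+\varepsilon .$$
Hence $1+\varepsilon-c$ is a sum of nonnegative functions of at most $r$ attributes each. Append their square roots to $\phi$, divide the strategy by $\sqrt{1+\varepsilon}$, and multiply $L$ by the same factor. This mechanism is balanced of level $r$, and its error is $(1+\varepsilon)\gamma(w)^2$.

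For the smaller program, let $\mathbf b$ be the basis of $\mathcal P_k$. Replace the identity in Algorithm 1 by two sets of linear constraints: $c=\mathbf b^\top V\mathbf b$ is $G$-invariant, and $c'\le1$ at each of its at most $n^r$ arguments. These imply $c\le1$. The symmetrized strategy, divided by $\sqrt{1+\varepsilon}$, satisfies them. ∎

### B.2 Dense Workloads

**Proof of Theorem 4.** Put
$$\ell=\lceil8\cdot4^kk^3\varepsilon^{-2}\ln n\rceil,\qquad d_0=\lceil8\cdot4^kk\,n^{\ell+k}\varepsilon^{-2}\rceil .$$
If $d<d_0$, then level $d_0$ is exact. So assume $d\ge d_0$, and let $\mu$ have level $\ell+k$. By Theorem 2, it suffices to prove $\|w\|_\mu\le\gamma(w)+\varepsilon U$.

**Step 1: conditioning.** Choose attributes $i_1,i_2,\dots$ independently and uniformly. For $s<\ell+k$, let $e_s$ be the expected entropy, under $\mu$, of $x_{i_{s+1}}$ given $x_{i_1},\dots,x_{i_s}$. The $e_s$ are nonincreasing and lie in $[0,\ln n]$. Thus $\sum_{s<\ell}(e_s-e_{s+k})\le k\ln n$, and some $s<\ell$ has $e_s-e_{s+k}\le k\ln n/\ell$.

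Let $Z=\{i_1,\dots,i_s\}$. For each value $z$ of $x_Z$, let $\pi^z$ be the product of the one-attribute marginals of $\mu$ given $z$. If $z$ has probability zero, choose any product distribution. Define $p$ by drawing $z\sim\mu_Z$ and then $x\sim\pi^z$. Under $p$, we have $x_Z=z$. Put
$$D_S=\mathrm{KL}(\mu_{Z\cup S}\,\|\,p_{Z\cup S})=\sum_{i\in S}H(x_i\mid x_Z)-H(x_S\mid x_Z).$$

For $j\le k$, consider the corresponding entropy difference for the sequence $i_{s+1},\dots,i_{s+j}$. It is nonnegative, and its expectation is
$$je_s-\sum_{u<j}e_{s+u}\le k^2\ln n/\ell .$$
Since $d\ge k^2$, these $j$ indices are distinct with probability at least $1/2$. In that case they form a uniform $j$-set, independent of $Z$. Summing over $j$, we can fix $Z$ so that
$$\sum_{j=1}^k\ \tbinom dj^{-1}\sum_{|S|=j}D_S\le 2k^3\ln n/\ell. \tag{5}$$

**Step 2: top residuals.** Let $u_S(x)=(Q_S^{\pi^z}F_S)(x)$, with $z=x_Z$. It is a function of $x_{Z\cup S}$. By (3),
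$$\sum_S\|u_S\|_p\le\gamma(w).$$

Take an optimal mechanism $F_S=L_S\phi_S$ on the domain of $x_S$. Then $u_S=L_S\psi_S$, where $\psi_S$ is the corresponding residual of $\phi_S$, so $|\psi_S|\le2^k$. Let $\Psi$ have the values of $\psi_S$ as columns, indexed by $x_{Z\cup S}$. Then
$$\|u_S\|_\mu=\|L_S\Psi\operatorname{diag}(\sqrt{\mu_{Z\cup S}})\|_*,$$
and likewise for $p$. Use (1) and the standard bound $\sum(\sqrt\mu-\sqrt p)^2\le\mathrm{KL}(\mu\|p)$. This gives
$$\|u_S\|_\mu\le\|u_S\|_p+2^k\gamma(F_S)\sqrt{D_S}.$$
Apply Cauchy–Schwarz within each order $j$, and then (5):
$$\sum_S\|u_S\|_\mu\le\gamma(w)+2^k\sqrt{2k^3\ln n/\ell}\;U\le\gamma(w)+\varepsilon U/2 .$$

**Step 3: the remainder.** Let $v_j$ stack the functions $F_S-u_S$ with $|S|=j$. Then $v_0=0$. For $j\ge1$, every coordinate of $v_j$ lies in the span of the functions $\mathbf 1[x_Z=z]\,\mathbf 1[x_{S'}=a]$ with $|S'|=j-1$. Hence
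$$\operatorname{rank}T_{v_j}\le n^{\ell+k}\tbinom d{j-1}\le\frac{2k\,n^{\ell+k}}d\tbinom dj .$$
Also $|F_S-u_S|\le2^k\gamma(F_S)$ pointwise. This function reads at most $\ell+k$ attributes, so $\mathbb E_\mu|F_S-u_S|^2\le4^k\gamma(F_S)^2$. By (1),
$$\|v_j\|_\mu\le2^k\sqrt{2k\,n^{\ell+k}/d}\;U_j\le\varepsilon U_j/2 .$$
The triangle inequality now proves the additive bound.

Finally, (3) with uniform $\pi$ gives $\gamma(w)\ge\sum_S\tau_S$. On a $\delta$-dense workload, this is at least $\delta U$. Applying the additive bound with $\varepsilon\delta/3$ in place of $\varepsilon$ gives the last claim. ∎

### B.3 Sparse Workloads

**Lemma 10.** *If $M^*B$ and $MB^*$ both have rank at most $\rho$, then*
$$\|M+B\|_*\ge\|M\|_*+\|B\|_*-3\sqrt\rho\,\|B\|_F .$$

*Proof.* Let $Q$ and $P$ project onto the ranges of $M$ and $M^*$. Then $QB$ and $BP$ have rank at most $\rho$. By (2),
$$\|M+B\|_*\ge\|M+QBP\|_*+\|(I-Q)B(I-P)\|_* .$$
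The last operator is $B-QB-(I-Q)BP$. By (1), each of $QBP$, $QB$ and $(I-Q)BP$ has nuclear norm at most $\sqrt\rho\,\|B\|_F$. ∎

A graph has *treedepth* at most $h$ if its vertices can be arranged in a rooted forest in which every root path has at most $h$ vertices and every edge of the graph joins a vertex to an ancestor. We use two known facts about Definition 5.

- Classes of bounded treewidth satisfy it with treedepth in place of treewidth [10, Theorem 28]. By deleting twice, so does every fractionally treewidth-fragile class.
- Bounded-degree classes that exclude a minor satisfy it with the largest component size in place of treewidth. This is Dvořák's theorem ([9]; see [10, Theorem 12]) applied with the separators of [1].

**Proof of Theorem 5.** Fix a pseudo-distribution $\mu$. Its level is at least $k$ and will be specified below. Let $J$ be a large integer.

**Step 1: deletion.** Draw $Y$ according to the relevant fact above. Let $\Pi$ project onto the queries whose scope meets $Y$, so that $\mathbb E\,\Pi\preceq k\eta I$. With $C=\mathbb E_\mu ww^\top$, we have $\|\Pi w\|_\mu=\operatorname{tr}(C^{1/2}\Pi C^{1/2})^{1/2}$. This is concave and monotone in $\Pi$, so its expectation is at most $\sqrt{k\eta}\,\|w\|_\mu$.

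Hence, for some $Y$, the workload $w'=(I-\Pi)w$ satisfies
$$\|w'\|_\mu\ge(1-\sqrt{k\eta})\|w\|_\mu,\qquad\gamma(w')\le\gamma(w).$$
We can take $\eta$ as small as we like. So it suffices to treat treedepth at most $h$ (Steps 2–4) and components of size at most $h$ (Step 5).

**Step 2: masses.** Add a dummy root $0$, with a one-point domain, above the forest. Every scope is a clique, so it lies on a root path. Write $\operatorname{path}(u)$ for $u$ with its ancestors, and $\operatorname{sub}(u)$ for $u$ with its descendants. Each $x_{\operatorname{path}(u)}$ takes at most $N=n^h$ values.

Let $w_0$ be the uniform mean of $w$. For $u\ne0$, let $w_u$ be the sum of the nonzero $Q_S^{\rm unif}w$ in which $u$ is the deepest element of $S$. Then:

- $w=\sum_uw_u$, and the summands are orthogonal under the uniform distribution;
- $w_u$ depends only on $x_{\operatorname{path}(u)}$;
- for $u\ne0$, $w_u$ is supported on the queries whose scope contains $u$.

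Put $A_u=\sum_{v\in\operatorname{sub}(u)}\max_x|w_v(x)|$. We claim that
$$\sum_uA_u\le(h+1)\sqrt{(k+1)N}\;\gamma(w). \tag{6}$$
Let $\omega_u$ be the uniform root mean square of $|w_u|$, and let $y=\sum_{\omega_u>0}w_u/\omega_u$. Each query is in the support of at most $k+1$ summands. By orthogonality and Cauchy–Schwarz, $\mathbb E\langle\xi,y\rangle^2\le(k+1)|\xi|^2$ for all $\xi$. Duality of the operator and nuclear norms gives
$$\sum_u\omega_u=\mathbb E\langle y,w\rangle\le\sqrt{k+1}\,\|w\|_{\rm unif}\le\sqrt{k+1}\,\gamma(w).$$
Moreover, $\max|w_u|\le\sqrt N\omega_u$, and each node lies in at most $h+1$ subtrees. This proves (6).

**Step 3: rounding.** At each node $u$, call the $J$ children with the largest $A_v$ *heavy* (all children, if there are fewer). Call the others *light*. Each light child has $A_v\le A_u/J$, so
$$\sum_{v\text{ light child of }u}A_v^2\le A_u^2/J. \tag{7}$$
Joining nodes to their heavy children partitions the tree into *clusters*, each of size at most $(J+1)^h$. The *bag* of a cluster consists of its nodes and their ancestors. Let $\mu$ have level at least $(J+1)^h+h$, so that it defines a distribution on every bag.

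Define $p$ by sampling the clusters from the top down. Each cluster is drawn from $\mu$ on its bag, conditioned on the proper ancestors of its top node, using fresh randomness. This distribution has two properties:

- By induction, $p$ agrees with $\mu$ on every bag.
- Given $x_{\operatorname{path}(u)}$, the subtrees of the light children of $u$ are independent of each other and of all other attributes.

**Step 4: induction.** Write $w^c=\sum_{u\in\operatorname{sub}(c)}w_u$ and $\zeta=\sqrt{N/J}$. Let $c$ be the top node of a cluster $\mathcal C$. Let $g:X\to\mathbb R^m$ depend only on the proper ancestors of $c$. We prove, from the leaves upward, that
$$\|w^c+g\|_\mu\le\|w^c+g\|_p+4\zeta\sum_{u\in\operatorname{sub}(c)}A_u. \tag{8}$$

For $u\in\mathcal C$, let $\Lambda_u$ be the union of the subtrees of its light children $v$, and put $B_u=\sum_vw^v$. Then
$$w^c+g=M_0+\sum_{u\in\mathcal C}B_u,\qquad M_0=g+\sum_{u\in\mathcal C}w_u .$$
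The function $M_0$ reads only one bag, so $\|M_0\|_\mu=\|M_0\|_p$.

*Comparing the two norms of $B_u$.* For each light child $v$, let $g_v=\mathbb E_p[w^v\mid x_{\operatorname{path}(u)}]$, set to zero on null events. No scope meets two sibling subtrees. So the $w^v$ are supported on disjoint sets of queries, and so are the $g_v$. By (7), both $|B_u|$ and $|\sum_vg_v|$ are at most $A_u/\sqrt J$ pointwise.

The function $\sum_vg_v$ reads only $\operatorname{path}(u)$. Hence (1) gives $\|\sum_vg_v\|_\mu\le\zeta A_u$.

By conditional independence, the operators
$$\mathbb E_p[\,\cdot\mid x_{\operatorname{path}(u)\cup\operatorname{sub}(v)}]-\mathbb E_p[\,\cdot\mid x_{\operatorname{path}(u)}]$$
are mutually orthogonal projections. So (2) gives $\sum_v\|w^v-g_v\|_p\le\|B_u\|_p$. Use the triangle inequality, and apply (8) to each $w^v-g_v$. This yields
$$\|B_u\|_\mu\le\|B_u\|_p+\zeta A_u+4\zeta\sum_{u'\in\Lambda_u}A_{u'}. \tag{9}$$

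*Reassembling under $p$.* Add the $B_u$ to $M_0$ one at a time. Let $M$ be the partial sum just before $B_u$ is added. It consists of $g$ and of terms $w_{u'}$ with $u'\notin\Lambda_u$. We check both rank conditions of Lemma 10.

- The function $M$ does not read $\Lambda_u$. Therefore $T_M^*T_{B_u}=\mathbb E_p[MB_u^\top]=\mathbb E_p[M(\sum_vg_v)^\top]$. This has rank at most $N$.
- Let $P$ project onto the queries whose scope meets $\Lambda_u$, so that $B_u=PB_u$. These scopes lie in $\Lambda_u\cup\operatorname{path}(u)$, so $PM$ reads only $\operatorname{path}(u)$. Therefore $T_MT_{B_u}^*=T_{PM}T_{B_u}^*$ has rank at most $N$.

Lemma 10 gives $\|M+B_u\|_p\ge\|M\|_p+\|B_u\|_p-3\zeta A_u$. Summing over $u$,
$$\|M_0\|_p+\sum_{u\in\mathcal C}\|B_u\|_p\le\|w^c+g\|_p+3\zeta\sum_{u\in\mathcal C}A_u .$$
Together with (9) and the triangle inequality for $\mu$, this proves (8).

Now take $c=0$ and $g=0$, and use (6):
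$$\|w\|_\mu\le\Big(1+4(h+1)\,n^h\sqrt{(k+1)/J}\Big)\gamma(w).$$
Choosing $J$ large proves the first claim.

**Step 5: small components.** Suppose all components have at most $h$ attributes, and let $\mu$ have level at least $Jh$. Write $w=\bar w+\sum_\alpha G_\alpha$. Here $\bar w=\mathbb E_\mu w$, and $G_\alpha$ is the block of queries on component $\alpha$, minus its mean under $\mu$.

Let $a_\alpha^2=\mathbb E_\mu|G_\alpha|^2$. Applying (2) under the product of the component marginals of $\mu$ gives $\sum_\alpha a_\alpha\le\gamma(w)$.

Call the $J$ components with the largest $a_\alpha$ heavy. Let $M$ be $\bar w$ plus the heavy $G_\alpha$, and let $B$ be the sum of the others. Let $p$ sample the heavy components jointly from $\mu$, and each other component independently from its marginal. Then $\mathbb E_p|B|^2\le\gamma(w)^2/J$.

We have $\mathbb E_pMB^\top=0$ and $\langle M(x),B(x')\rangle=\langle\bar w,B(x')\rangle$. So Lemma 10 applies with $\rho=1$. Using (2) as well,
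$$\|w\|_\mu\le\|M\|_p+\sum_{\alpha\text{ not heavy}}\|G_\alpha\|_p\le\|M\|_p+\|B\|_p\le\Big(1+\frac3{\sqrt J}\Big)\gamma(w).$$
Neither $h$ nor $J$ depends on $n$. ∎

### B.4 Per-Query Guarantees

**Proof of Corollary 6.** We may assume that no query is zero, so every $v_f$ is positive. Let $r$ be the level in Theorem 5 for accuracy $\varepsilon/2$. Let $\mathcal V$ be the set of vectors that dominate the variances of some balanced mechanism of level $r$.

The set $\mathcal V$ is convex. Indeed, the strategy $(\sqrt\alpha\,\phi_1,\sqrt{1-\alpha}\,\phi_2)$ with reconstruction $(\sqrt\alpha\,L_1,\sqrt{1-\alpha}\,L_2)$ averages two variance vectors.

Suppose $(1+\varepsilon)v\notin\mathcal V$. By separation, some nonzero $\lambda\ge0$ has $\langle\lambda,v'\rangle\ge(1+\varepsilon)\langle\lambda,v\rangle$ for all $v'\in\mathcal V$. Apply Theorem 5 with the weights $\lambda_f+\eta$, and let $\eta\to0$. This gives $\inf_{v'\in\mathcal V}\langle\lambda,v'\rangle\le(1+\varepsilon/2)\langle\lambda,v\rangle$, a contradiction.

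In the symmetric case, run the proof of Theorem 3 on the given mechanism, with permutation matrices $R_\sigma$. Symmetrizing preserves invariant variances, and the final rescaling multiplies them by $1+\varepsilon$. ∎

## C Proofs from Section 8

**Proof of Theorem 7.** The maximum defining $\kappa=\kappa(F)$ is attained by a finite mixture of the $C_\pi$. Applying (3) to the corresponding mixture of the distributions $\pi^d$ gives the lower bound.

For the upper bound, fix $\eta>0$. By (4) and the minimax theorem, some $\Sigma\succ0$ satisfies
$$\operatorname{tr}\Sigma+c\le2(\kappa+\eta),\qquad\text{where } c=\max_\pi\operatorname{tr}(\Sigma^{-1}C_\pi).$$
The signed permutations induced by reordering arguments generate a finite group, which fixes every $C_\pi$ under conjugation. By convexity, we may average $\Sigma$ over this group. Then $(F^\pi)^\top\Sigma^{-1}F^\pi$ is a nonnegative symmetric function of its $k$ arguments.

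Let $\pi_x$ be the empirical distribution of $x_1,\dots,x_d$. Put $u_S(x)=F^{\pi_x}(x_S)$, and let $u$ stack the $u_S$. Comparing increasing tuples with all tuples in $[d]^k$ gives
$$\sum_Su_S^\top\Sigma^{-1}u_S\le\frac{d^k}{k!}\operatorname{tr}(\Sigma^{-1}C_{\pi_x})\le\frac{c\,d^k}{k!}.$$
So we can release the blocks $u_S$ at privacy cost at most $1$, each with independent noise of covariance $(c\,d^k/k!)\Sigma$. Since $c\operatorname{tr}\Sigma\le(\kappa+\eta)^2$, this shows $\gamma(u)\le(\kappa+\eta)\,d^k/k!$.

Now take an optimal mechanism $F=L\phi$ for the template. Then $F(x_S)-u_S(x)=L\psi_S(x)$, where
$$\psi_S(x)=\phi(x_S)-\phi^{\pi_x}(x_S),\qquad|\psi_S|\le2^k .$$
Fix $x$ and one coordinate of $\psi_S(x)$, and view it as a function of the increasing tuple $S$. It is a sum of $k$ functions, each of which ignores one entry of $S$. Such sums form a subspace that does not depend on $x$ and has dimension at most $k\binom d{k-1}$.

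Let $P$ project onto this subspace. Then $w_d-u=(P\otimes L)\psi$, and
$$\gamma(w_d-u)\le\sqrt{k\tbinom d{k-1}}\;\gamma(F)\cdot2^k\sqrt{\tbinom dk}=\frac{k2^k}{\sqrt{d-k+1}}\binom dk\gamma(F).$$
Add the two bounds and let $\eta\to0$. ∎

**Proof of Theorem 8.** *Part 1.* Given a graph $(V,E)$, take $d$ attributes with values $(v_i,s_i)\in V\times\{\pm1\}$. For $i<j$, ask the query $s_is_j\mathbf 1[v_iv_j\in E]$. This workload is $1$-symmetric and has $m=\binom d2$ queries.

Let $e^*$ be the largest number of queries that are nonzero on one record. Independent noise gives $\gamma(w)^2\le me^*$. For the converse, take a record attaining $e^*$, permute its attributes randomly, and choose uniform signs. Then $\mathbb E\,ww^\top=(e^*/m)I$, so $\gamma(w)^2=me^*$.

We have $e^*=m$ exactly when the graph has a $d$-clique. So ratio $1+1/m$ decides Clique.

Now let $d$ be even, and suppose there is no clique of size $d/2$. Then every record has more than $d/2$ nonadjacent pairs, since otherwise deleting one index from each such pair would leave a clique of that size. Thus $e^*\le m(1-\frac1{d-1})$, and ratio $1+1/d$ distinguishes this case from $e^*=m$.

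Under Gap-ETH, there is a constant $a>0$ such that, for every sufficiently large even $d$, no algorithm running in time $O(|V|^{ad})$ distinguishes clique number at least $d$ from clique number below $d/2$ [5]. The claim follows.

*Part 2.* For some $\eta>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from those in which every 3-coloring leaves an $\eta$ fraction of the edges monochromatic [13].

Given such a graph, take an attribute $x_i\in[3]$ for each vertex. Add hub attributes $y_1,\dots,y_H\in\mathbb F_2^s$, where $3|E|<2^s\le6|E|$. Assign a distinct nontrivial character $\chi_{e,a}$ of $\mathbb F_2^s$ to each pair of an edge $e$ and a color $a$. Ask the queries
$$\chi_{e,a}(y_u)\,\mathbf 1[x_i=a]\qquad(u\in[H],\ e\in E,\ a\in[3],\ i\in e).$$

Translating a hub only changes the signs of queries. By concavity, when maximizing $\|w\|_p$ we may take the hubs to be uniform and independent of everything else. Then $\mathbb E\,ww^\top$ has one $2\times2$ block for each $(u,e,a)$, and no other nonzero entries.

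The resulting objective is concave and invariant under permuting the colors, so we may take $p$ to be invariant too. Let $\theta_e$ be the probability that $e$ is monochromatic. The block for $(u,e,a)$ has diagonal entries $1/3$ and off-diagonal entries $\theta_e/3$. Therefore
$$\gamma(w)=\sqrt3\,H\max_p\sum_{e\in E}\big(\sqrt{1+\theta_e}+\sqrt{1-\theta_e}\big).$$
The summand is concave and decreasing in $\theta_e$. So the maximum is $2|E|$ for a 3-colorable graph, and at most $(\sqrt{1+\eta}+\sqrt{1-\eta})|E|$ in the other case.

For $H=1$, the interaction graph is a star. For $H=|V|$, there are $2|V|$ attributes and $|V|^2$ nonempty blocks of $15$ queries each. Every such block has $\gamma(F_S)\le15$ and $\tau_S\ge1$. Hence $U\le15\sqrt2\,|V|^2$, and the workload is $\frac1{22}$-dense.

*Part 3.* Use the same graphs, with attributes $(c_i,s_i)\in[3]\times\{\pm1\}$. For each edge $ij$, ask $s_is_j\mathbf 1[c_i\ne c_j]$. A proper coloring with uniform signs gives $\gamma(w)^2\ge|E|^2$. In the other case, independent noise gives $\gamma(w)^2\le(1-\eta)|E|^2$. ∎
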